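# Verifying Probabilistic Timed Automata Against Nondeterministic Specifications: A Trichotomy of Timing Behaviours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic timed automata (PTAs) can be model-checked against deterministic timed Rabin automata, but not against nondeterministic ones (Fu, Li and Li, 2017). We determine exactly how much decidability can be recovered by restricting the times at which the system acts. For specifications with integer constants, the answer depends on *ladders*: pairs of bursts of events that interleave after an integer shift. Every PTA is ladder-free, transient or recurrent, and its type is computable. For ladder-free PTAs, the minimum and maximum acceptance probabilities of every nondeterministic timed Rabin automaton are rational and computable. For every other PTA, we construct a single PTA with the same timestamp sequences on which the threshold problem for the maximum is undecidable and the minimum cannot be approximated. Two-clock Büchi specifications suffice. Whether the minimum is 1, and whether the maximum is 0, remain decidable for transient PTAs. For every recurrent PTA, both questions are undecidable on the constructed PTA.

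## 1 Introduction

Many protocols and controllers combine deadlines with random outcomes. Probabilistic timed automata (PTAs) [13] model such systems by adding discrete probabilistic branching to timed automata [2]. A scheduler chooses delays and actions, and verification asks for the least and the greatest probability of a property over all schedulers.

For linear-time properties, Sproston [20] treated untimed deterministic ω-automata. Fu, Li and Li [11] treated timed automata with Rabin acceptance (TRAs). They showed that the problem is EXPTIME-complete for deterministic TRAs. For nondeterministic TRAs, they showed that it is undecidable whether the minimum acceptance probability is 1, and they left the maximum open.

Their undecidability proof uses a PTA that generates every timed word. Actual models have minimum delays, bounded start-up phases and other restrictions on when they act. Without probabilities, some such restrictions are known to make nondeterministic specifications decidable, notably bounded variability [21] and bounded time [16]. In this paper we ask which restrictions on timing do so for PTAs.

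*Our Contributions.* We answer this question for all timing behaviours of PTAs. A *ladder* consists of two bursts of events that alternate when one is shifted by an integer. A PTA is *ladder-free* if its ladders have bounded length. It is *recurrent* if it can produce arbitrarily many arbitrarily long ladders in succession, and *transient* otherwise. The type is computable (Theorem 1). For specifications with integer constants, Theorems 2–4 give the following picture.

| Type | Comparing the optimal probabilities with a threshold | Is the minimum 1? Is the maximum 0? |
|---|---|---|
| ladder-free | decidable; the values are rational | decidable |
| transient | undecidable | decidable |
| recurrent | undecidable | undecidable, even if the value is promised to be 0 or 1 |

The positive entries hold for all PTAs of the type. The negative entries mean that, for **every** PTA of the type, the problem is undecidable on one fixed PTA with exactly the same timestamp sequences, already for two-clock Büchi specifications. Hence no condition on timing can enlarge either decidable class (Corollary 1). The undecidability of the maximum is a special case.

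The decidable classes go beyond determinization. Ladder-free PTAs may perform unboundedly many events per time unit, and specifications need not be determinizable on their behaviours. If specifications may use rational constants, the boundary for the threshold problem becomes exactly bounded variability (Corollary 2).

The proofs of two routine lemmas are in the appendix.

## 2 Preliminaries

We write $\langle t\rangle$ for the fractional part of $t$, and call $[j,j+1)$ *unit $j$*.

*Clock Constraints.* A clock constraint is a Boolean combination of comparisons of a clock, or of a difference of two clocks, with an integer. It is *diagonal-free* if it uses no differences. If $K\ge1$ bounds the constants of an automaton, the *class* of a clock value is the member of $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ that contains it. Diagonal-free constraints depend only on classes.

### 2.1 Probabilistic Timed Automata

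**Definition 1 (PTA [11, 13]).** A PTA $\mathcal C$ has finite sets of locations, clocks and actions, and an initial location $\ell^*$. Each location $\ell$ has a label $\mathcal L(\ell)$ and an invariant. Each location $\ell$ and action $a$ have an enabling constraint and a rational distribution $\mathit{prob}(\ell,a)$ on *outcomes* $(X,\ell')$. Here $X$ is a set of clocks to reset and $\ell'$ is the next location.

*Paths.* A state is a location with a clock valuation. Initially all clocks are 0. A *move* is a delay that respects the invariant, followed by an enabled action. As in [11], all outcomes of a move are assumed to satisfy the target invariant. An *edge* is a tuple $(\ell,a,X,\ell')$ with $\mathit{prob}(\ell,a)(X,\ell')>0$. We write a path as its sequence of *events* $(e_1,t_1)(e_2,t_2)\cdots$, where $e_i$ is an edge and $t_i$ is its absolute timestamp.

*Schedulers.* A scheduler chooses a move after every finite path that follows it. It is *divergent* if the timestamps tend to infinity almost surely. A state is *live* if some scheduler is divergent from it. We assume that the initial state is live. A move is *safe* if all its outcomes lead to live states.

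A finite path is *viable* if it follows some divergent scheduler. Equivalently, all its moves are safe. Indeed, divergent schedulers use only safe moves. Conversely, one can follow a path of safe moves and switch to a divergent scheduler on leaving it or reaching its end.

### 2.2 Timed Automata

A timed automaton (TA) has finitely many modes, clocks and rules, and an initial mode. A rule reads a symbol, tests a clock constraint, resets some clocks and changes the mode. A TRA is a nondeterministic TA with a Rabin condition on its modes. Every TRA can be converted effectively into a diagonal-free Büchi TA [2, 7].

**Lemma 1 (Skeleton).** From a PTA $\mathcal C$ one can compute a diagonal-free TA $\mathcal S$ over the edges of $\mathcal C$ that has exactly one run on each viable path and no run on any other finite timed word. Every finite run of $\mathcal S$ extends to an infinite run with divergent timestamps.

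### 2.3 Coin Automata

A *coin automaton* $\mathcal D$ is a deterministic finite automaton over $\{0,1\}\times\{0,1\}$. For $u\in\{0,1\}^*$, let $\mathrm{acc}(u)$ be the probability that $\mathcal D$ accepts $(u_1,c_1)\cdots(u_{|u|},c_{|u|})$, where the $c_i$ are independent fair bits. The *value* of $\mathcal D$ is $v=\sup_u\mathrm{acc}(u)$. The next lemma restates known results on probabilistic finite automata.

**Lemma 2 ([8, 12, 17]).** For each $0<\varepsilon<1/2$, no algorithm distinguishes coin automata with $v\ge1-\varepsilon$ from those with $v\le\varepsilon$. It is also undecidable whether $v=1$.

## 3 Problem Statement

A TRA $\mathcal A$ reads an infinite path as follows. It reads $\mathcal L(\ell^*)$ at time 0, and at each event it reads the label of the target location. Under any scheduler the accepted paths form an analytic set, which is measurable in the completed probability space. Let $p_{\min}(\mathcal C,\mathcal A)$ and $p_{\max}(\mathcal C,\mathcal A)$ be the infimum and supremum of its probability over divergent schedulers.

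We consider two versions of the PTA-TRA problem of [11].

- **Quantitative:** given $\mathcal C$, $\mathcal A$ and a rational threshold, compare $p_{\min}$ and $p_{\max}$ with the threshold.
- **Qualitative:** given $\mathcal C$ and $\mathcal A$, decide whether $p_{\min}=1$ and whether $p_{\max}=0$.

**Definition 2 (Timing).** $\mathrm{Time}(\mathcal C)$ is the set of timestamp sequences of viable paths of $\mathcal C$. A class of PTAs is *timing-closed* if membership depends only on $\mathrm{Time}(\mathcal C)$.

**Definition 3 (Ladders).** Let $i<j$. A *ladder of length $n$ in units $(i,j)$* of a path consists of timestamps $s_1,\dots,s_n$ in unit $i$ and $t_1,\dots,t_n$ in unit $j$ with
$$\langle s_1\rangle\le\langle t_1\rangle<\langle s_2\rangle\le\langle t_2\rangle<\dots<\langle s_n\rangle\le\langle t_n\rangle .$$
Its *distance* is $j-i$. Ladders in units $(i_1,j_1),(i_2,j_2),\dots$ are *successive* if $j_k<i_{k+1}$ for all $k$. A PTA is

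- *ladder-free* if the ladders of its viable paths have bounded length;
- *recurrent* if, for every $n$, some viable path has $n$ successive ladders of length $n$;
- *transient* otherwise.

The type of $\mathcal C$ depends only on $\mathrm{Time}(\mathcal C)$.

**Example 1.** Let $\mathcal C_k$ have one location, a clock $z$ that is never reset, and a clock $x$ that is reset at every event. Its only action is enabled when $z<k\vee x\ge1$. It models a free start-up phase followed by slow operation.

The PTA $\mathcal C_1$ is ladder-free, since every unit except unit 0 has at most one timestamp. Still, no deterministic TA recognizes on its paths the property "the first event after time 1 comes exactly one time unit after an earlier event". As in [2], finitely many clocks cannot store all timestamps of unit 0.

The PTA $\mathcal C_2$ is transient: it has ladders of every length, but those of length at least 2 lie in units $(0,1)$. The task-processing PTA of [11, Example 1] has no lower bound on delays and is recurrent.

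## 4 The Classification Problem

Fix a PTA $\mathcal C$ with skeleton $\mathcal S$. An *$n$-copy at distance $d$* in a run is a set of timestamps
$$s_1<\dots<s_n<s_1+d<\dots<s_n+d .$$

**The Main Idea.** A long ladder contains two cycles of $\mathcal S$ whose time intervals overlap modulo 1. Both cycles can be repeated and retimed without affecting the rest of the run. This turns one long ladder into exact copies of any size.

**Lemma 3 (Pumping).** One can compute a number $B$ with the following property. Suppose a finite or divergent run of $\mathcal S$ has a ladder of length $B$ in units $(i,j)$. Then for every $n\ge 1$ the run can be changed inside units $i$ and $j$ so that they contain an $n$-copy at distance $j-i$. The mode and clock values at the end of each unit stay the same.

*Proof.* The *signature* of a timestamp $t$ of the run consists of

- the mode and the clock classes after the last transition at time $t$;
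- the set $Y(t)$ of clocks reset during $[\lfloor t\rfloor,t]$;
- the set $Z(t)$ of clocks reset during $(t,\lfloor t\rfloor+1)$.

Let $H$ be the number of possible signatures and put $B=H^2+1$. The ladder has indices $k<l$ such that $s_k,s_l$ have equal signatures and $t_k,t_l$ have equal signatures. The interval $I=(\langle t_k\rangle,\langle s_l\rangle)$ is nonempty. It lies in both $(\langle s_k\rangle,\langle s_l\rangle)$ and $(\langle t_k\rangle,\langle t_l\rangle)$. Choose $\theta_1<\dots<\theta_n$ in $I$.

Let $(a,b)$ be either $(s_k,s_l)$ or $(t_k,t_l)$. The rules fired during $(a,b]$ form a nonempty cycle $y$. Replace $y$ by $y^n$, with timestamps in $(a,b)$. Each repetition starts strictly after the previous one ends and keeps the pattern of simultaneous transitions of $y$. There are at least $n$ distinct timestamps, and we give the first $n$ the fractional parts $\theta_1,\dots,\theta_n$.

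It remains to check the guards. A clock that $y$ does not reset has the same class at $a$ and $b$, and hence throughout $[a,b]$. Its later values are unchanged.

A clock that $y$ resets belongs to $Y(b)=Y(a)$, so it was already reset in this unit before $y$. From then until the end of the unit, its class at a transition is $\{0\}$ if an earlier simultaneous transition reset it, and $(0,1)$ otherwise. The replacement preserves this information. The clock also belongs to $Z(a)=Z(b)$, so it is reset again after $b$, and its value at the end of the unit is unchanged. ∎

**Theorem 1.** The type of a PTA $\mathcal C$ is computable. Moreover:

1. If $\mathcal C$ is not recurrent, one can compute $J$ such that no viable path has more than $J$ successive ladders of length $B$. If $\mathcal C$ is ladder-free, then $J=0$.
2. If $\mathcal C$ is not ladder-free, there is an integer $d$ such that, for every $n$, some divergent run of $\mathcal S$ has an $n$-copy at distance $d$.
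3. If $\mathcal C$ is recurrent, there is an integer $d$ such that, for all $n_1,n_2,\dots$, some divergent run of $\mathcal S$ has an $n_1$-copy, then an $n_2$-copy, and so on, all at distance $d$.

*Proof.* Extend $\mathcal S$ by clocks $z_0,\dots,z_B$. Each is reset by a forced silent rule whenever it reaches 1, and rules of $\mathcal S$ fire only when all of them are below 1. Thus $z_0=\langle t\rangle$ at a transition at time $t$, and the resets of $z_0$ delimit the units.

The extended automaton guesses $s_1,\dots,s_B$ in one unit and resets $z_k$ at $s_k$. Afterwards $\langle s_k\rangle\le\langle t\rangle$ holds exactly when $z_k\le z_0$. It can therefore guess $t_1,\dots,t_B$ in a later unit and verify the ladder inequalities. It then emits a signal and starts again in a later unit. Consider its finite region graph [2].

If no signal is reachable, there is no ladder of length $B$. Then $\mathcal C$ is ladder-free and we put $J=0$.

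If a signal is reachable, Lemmas 1 and 3 give the runs in item 2. An $n$-copy produced by Lemma 3 is a ladder of length $n$, so $\mathcal C$ is not ladder-free. If in addition no reachable cycle contains a signal, the number of signals on a run is at most the number $J$ of vertices. Then $\mathcal C$ is transient.

Finally, suppose a reachable cycle contains a signal. Repeating the cycle gives an infinite run, which diverges because each repetition resets $z_0$. The distance of a signalled ladder is the number of resets of $z_0$ between its two halves. So infinitely many successive ladders of this run have a common distance $d$. Applying Lemma 3 to each of them gives item 3 and shows that $\mathcal C$ is recurrent. ∎

## 5 The PTA-TRA Problem with Ladders

Fix a PTA $\mathcal C$ that is not ladder-free. Take $d$ from Theorem 1, using item 3 if $\mathcal C$ is recurrent.

**The Main Idea.** The input of a coin automaton must be chosen before the coins are tossed, whereas a scheduler sees the coins. A copy removes this advantage. The scheduler writes a word in the first burst and must repeat it in the second, where the coins are used. A nondeterministic TA can detect a wrong repetition by guessing its position, which handles the minimum. For the maximum, a random audit selects one position for the TA to verify, and the payoffs make cheating unprofitable.

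**The Construction.** Let $G=\{\mathsf{skip},W_0,W_1,W_\#,R_0,R_1,R_\#\}$ be a set of *tags*. The PTA $\widehat{\mathcal C}$ has the clocks of $\mathcal S$ and trivial invariants. Its locations are triples $(q,g,r)$, labelled by $(g,r)$, where $q$ is a mode of $\mathcal S$, $g\in G$ and $r\in\{0,1,2\}\times\{0,1\}$. It starts in the initial mode of $\mathcal S$ with tag $\mathsf{skip}$. An action consists of a rule of $\mathcal S$ and a tag. It fires the rule, records the tag, and draws $r$ uniformly.

By Lemma 1, $\mathrm{Time}(\widehat{\mathcal C})=\mathrm{Time}(\mathcal C)$. An event is *audited* if the first component of $r$ is nonzero, which has probability $2/3$. The second component is its *coin*.

*Sessions.* Ignoring skips, split a path into consecutive *sessions* with tags of the form
$$\{W_0,W_1,W_\#\}^+\,\{R_0,R_1\}^*\,R_\# .$$
If there are only finitely many complete sessions, the remainder of the path is a last, *broken* session. In it, everything from the first violation of the format on is ignored. Events tagged $W_b$ and $R_b$ are *writes* and *reads* of the letter $b$.

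The *cells* of a session are its writes that are not simultaneous with an earlier write of the session. Let $(s_1,g_1),\dots,(s_n,g_n)$ be their times and letters. Let $(t_1,b_1),(t_2,b_2),\dots$ be those of the reads.

- Read $k$ is *correct* if $k\le n$ and $(t_k,b_k)=(s_k+d,g_k)$.
- Read $k$ *passes* if $(t_k,b_k)=(s_i+d,g_i)$ for some $i$ such that either $k=i=1$, or $k,i>1$ and $t_{k-1}=s_{i-1}+d$.

If all earlier reads are correct, a read passes exactly when it is correct.

Now fix a coin automaton $\mathcal D$ of value $v$. A session *succeeds* if it is complete and $\mathcal D$ accepts the letters and coins of its reads, omitting the last read. It is *perfect* if it succeeds and all its reads are correct.

Each session also has a verdict. If it has an audited read, it is *drawn* when the first audited read passes and *lost* otherwise. If it has no audited read, it is *won* when it succeeds and *lost* otherwise.

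**Lemma 4.** From $\mathcal D$ one can compute two-clock Büchi TAs for the following properties.

- $\mathcal A_1$: the first session is won, or it is drawn and its first audited read has coin 1.
- $\mathcal A_2$: the first session is not perfect.
- $\mathcal A_3$: no session is lost and infinitely many are won.
- $\mathcal A_4$: some session is not perfect.

*Proof.* Finite control handles the format, the audits and the run of $\mathcal D$. Correctness of read 1 is tested with a clock reset at the first write.

For later reads, the automaton guesses a *marking*. It resets $y_1$ at some write. At the next write of the session it checks $y_1>0$, resets $y_2$ and stores the letter. Markings select exactly the data $s_{i-1},s_i,g_i$ with $1<i\le n$. So read $k>1$ passes if and only if, for some marking, $y_1=d$ at read $k-1$, $y_2=d$ at read $k$, and $b_k$ is the stored letter.

The automata $\mathcal A_1$ and $\mathcal A_3$ guess the verdict of a session and verify it in this way. The automaton $\mathcal A_3$ visits an accepting mode after each won session.

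The automata $\mathcal A_2$ and $\mathcal A_4$ guess why a session is not perfect. A session that never ends is detected in accepting modes that have no rule for $R_\#$. By considering the first incorrect read, one sees that an incorrect read exists exactly when one of the following holds:

- read 1 is incorrect;
- for some marking, $y_1=d$ at a read, and the next read has $y_2\ne d$ or differs from the stored letter;
- some read occurs exactly $d$ after the last write and is followed by another read.

Each case can be guessed and verified with two clocks. ∎

For $u\in\{0,1\}^*$, an *honest session for $u$* uses a $(|u|+1)$-copy. It writes $u\#$ in the first half, reads $u\#$ in the second half, and tags all other events $\mathsf{skip}$. It satisfies
$$\Pr[\text{perfect}]=\mathrm{acc}(u),\qquad \Pr[\text{won}]=\frac{\mathrm{acc}(u)}{3^{|u|+1}},\qquad \Pr[\text{lost}]=\frac{1-\mathrm{acc}(u)}{3^{|u|+1}}. \tag{1}$$

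**Lemma 5.** Let $\lambda=\max(v,1/2)$. Under any scheduler, conditioned on any finite path after which a session starts, that session satisfies
$$\Pr[\text{perfect}]\le v\qquad\text{and}\qquad(1-\lambda)\Pr[\text{won}]\le\lambda\Pr[\text{lost}].$$

*Proof.* A session without reads is lost and is not perfect. We may therefore condition on a finite path after which the scheduler chooses the first read. The cells are then fixed. Let $u$ be the longest prefix of $g_1\cdots g_n$ over $\{0,1\}$, and let $m=|u|$.

The coins of successive reads are independent fair bits; pad them with dummy bits if the reads stop early. A perfect session reads $u\#$, and $\mathcal D$ accepts $u$ with the first $m$ of these bits. This has probability at most $\mathrm{acc}(u)\le v$.

For the second inequality, give the scores $1-\lambda$, $0$ and $-\lambda$ to a win, a draw and a loss. Write $\mathrm{acc}_q$ for the acceptance probability from state $q$ of $\mathcal D$. For $0\le k\le m$ put
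$$V_k(q)=3^{-(m-k+1)}\bigl(\mathrm{acc}_q(u_{k+1}\cdots u_m)-\lambda\bigr)\ \ge\ -\lambda/3 .$$
We claim that after $k$ correct, unaudited reads that bring $\mathcal D$ to $q$, the expected score is at most $V_k(q)$. We use downward induction on $k$ and condition on the scheduler's next move that is not a skip.

- If there is no such move, or it violates the format, the score is $-\lambda\le V_k(q)$.
- If it is an incorrect read, it does not pass. The expected score is at most $-\frac23\lambda+\frac13(1-\lambda)$. Since $\lambda\ge1/2$, this is at most $-\lambda/3\le V_k(q)$.
- If it is a correct read, an audit gives score 0. With probability $1/3$ there is no audit. For $k=m$ the letter is $\#$, and the expected score is exactly $V_m(q)$. For $k<m$ it is at most $\frac16\bigl(V_{k+1}(q_0)+V_{k+1}(q_1)\bigr)=V_k(q)$, where $q_c$ is the successor of $q$ on $(u_{k+1},c)$.

So the expected score of the session is at most $3^{-(m+1)}(\mathrm{acc}(u)-\lambda)\le0$. ∎

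**Theorem 2.** Let $\mathcal C$ be a PTA that is not ladder-free. The fixed PTA $\widehat{\mathcal C}$ satisfies $\mathrm{Time}(\widehat{\mathcal C})=\mathrm{Time}(\mathcal C)$, and the following hold for two-clock Büchi TAs $\mathcal A$ given as input.

1. It is undecidable whether $p_{\max}(\widehat{\mathcal C},\mathcal A)>1/2$.
2. No algorithm approximates $p_{\min}(\widehat{\mathcal C},\mathcal A)$ within any fixed additive error below $1/2$.
3. If $\mathcal C$ is recurrent, no algorithm distinguishes $p_{\max}=0$ from $p_{\max}=1$, and none distinguishes $p_{\min}=0$ from $p_{\min}=1$.

*Proof.* (1) The coin of the first audited read is independent of the verdict. Hence $\mathcal A_1$ accepts with probability
$$\Pr[\text{won}]+\tfrac12\Pr[\text{drawn}]=\tfrac12+\tfrac12\bigl(\Pr[\text{won}]-\Pr[\text{lost}]\bigr).$$
If $v\le1/2$, this is at most $1/2$ by Lemma 5. If $v>1/2$, choose $u$ with $\mathrm{acc}(u)>1/2$. Theorem 1 provides a divergent scheduler that plays an honest session for $u$, and by equation (1) it exceeds $1/2$. Lemma 2 completes the proof.

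(2) Lemma 5 and honest sessions give $p_{\min}(\widehat{\mathcal C},\mathcal A_2)=1-v$. Apply Lemma 2.

(3) Suppose $v<1$. The first $k$ sessions are all perfect with probability at most $v^k$, so $p_{\min}(\widehat{\mathcal C},\mathcal A_4)=1$. Let $E_k$ be the event that session $k$ starts and no earlier session is lost. Lemma 5 gives
$$(1-\lambda)\sum_k\Pr[E_k,\ \text{session $k$ won}]\le\lambda\sum_k\Pr[E_k,\ \text{session $k$ lost}]\le\lambda,$$
because the events in the second sum are disjoint. As $\lambda<1$, almost surely only finitely many sessions are won without a preceding loss. So $p_{\max}(\widehat{\mathcal C},\mathcal A_3)=0$.

Suppose $v=1$, and let $0<\varepsilon<1$. For $j\ge1$ choose $u_j$ with $\mathrm{acc}(u_j)\ge1-\varepsilon2^{-j}$. By Theorem 1, a divergent scheduler can play any prescribed sequence of honest sessions. Honest sessions for $u_1,u_2,\dots$ are all perfect with probability at least $1-\varepsilon$. So $p_{\min}(\widehat{\mathcal C},\mathcal A_4)=0$.

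Now play $3^{|u_j|+1}$ honest sessions for each $u_j$. By equation (1), some session is lost with probability at most $\varepsilon$. The sessions are independent, and their winning probabilities sum to $\sum_j\mathrm{acc}(u_j)=\infty$. By the second Borel–Cantelli lemma, almost surely infinitely many are won. So $p_{\max}(\widehat{\mathcal C},\mathcal A_3)=1$.

Either algorithm would therefore decide whether $v=1$, contrary to Lemma 2. ∎

## 6 The Ladder-Free PTA-TRA Problem

Fix a PTA $\mathcal C$ that is not recurrent, with $B$ and $J$ as in Section 4, and fix a TRA $\mathcal A$. The construction below also serves the next section.

**The Main Idea.** Without long ladders, the events of nearby units cut a unit into boundedly many blocks. The specification needs only finite information about each block. The difficulty is that the scheduler chooses later, after seeing more random outcomes, where to cut. We therefore record how a block can still be cut, to a depth equal to the number of cuts that remain. This gives a finite Markov decision process (MDP).

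Let $\mathcal B$ be the disjoint union of two diagonal-free Büchi TAs over the edges of $\mathcal C$. The first is $\mathcal S$, with all modes accepting. The second is equivalent to $\mathcal A$: it reads an edge as the label of its target, and starts in the modes reached on $\mathcal L(\ell^*)$. Let $K\ge1$ bound the constants of $\mathcal B$, and put $N=4KB$.

**Histories.** A *history* is a finite sequence of events with nondecreasing timestamps, consisting of

- a *tick* at each time $-2K,\dots,m$, for some $m\ge0$, placed first in its unit;
- proper events in $[0,m+1)$ whose edges form a walk from $\ell^*$.

No clock constraints are imposed. Unit $m$ is *current*, and units $m-2K,\dots,m$ form the *window*. On ticks, $\mathcal B$ keeps its mode. The tick at time 0 has its own symbol, on which $\mathcal B$ resets all clocks. A transition of $\mathcal B$ is *accepting* if it reads a proper event and enters an accepting mode.

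Histories are the states of an MDP $\mathcal H$, which starts with the ticks $-2K,\dots,0$. A move either appends the next tick, or chooses an action and a time in the current unit that is not before the last event. In the second case the edge is drawn according to $\mathit{prob}$.

Consider the infinite plays that have infinitely many ticks and are accepted by $\mathcal S$. Let $\Psi^+$ consist of those accepted by $\mathcal A$, and $\Psi^-$ of the others.

**Lemma 6.** We have $p_{\max}=\sup\Pr[\Psi^+]$ and $1-p_{\min}=\sup\Pr[\Psi^-]$, where the suprema range over all schedulers of $\mathcal H$.

*Proof.* Inserting ticks into a divergent scheduler gives "$\le$" in both cases.

Conversely, let $\Psi\in\{\Psi^+,\Psi^-\}$, let $\tau$ be a scheduler of $\mathcal H$, and let $\varepsilon>0$. Choose deadlines $n_k$ such that the plays in $\Psi$ with fewer than $k$ ticks in their first $n_k$ moves have probability at most $\varepsilon2^{-k}$.

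In $\mathcal C$, imitate $\tau$ until a deadline is missed, or until its next proper move is missing or is not a safe move of $\mathcal C$. Then switch to a divergent scheduler from the current state, which is live. Paths without a switch diverge, so the resulting scheduler is divergent. No switch occurs on plays in $\Psi$ that meet all deadlines, and these have probability at least $\Pr[\Psi]-\varepsilon$. ∎

**Blocks.** Write $\langle e\rangle$ for the fractional part of the timestamp of an event $e$. Two events $e,e'$ of unit $i$ are in the same *block* if $\langle e\rangle$ and $\langle e'\rangle$ compare in the same way ($<$, $=$ or $>$) with $\langle f\rangle$, for every event $f$ in every unit $j$ with $0<|i-j|\le K$.

The following facts are immediate.

- A block consists of consecutive events, and simultaneous events share a block.
- Between two blocks of different units at distance at most $K$, all comparisons agree.
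- The number of blocks of a unit never decreases as the history grows.
- The blocks of unit $i$ are final once unit $i+K$ is complete.

A unit is *narrow* if it has at most $N$ blocks, and *wide* otherwise. A history is *calm* if all units of its window are narrow.

**Lemma 7.** A history whose proper events form a viable path has at most $W=(2K+1)J$ wide units.

*Proof.* A wide unit $i$ has at least $4KB$ boundaries between consecutive blocks. Let $p<q$ be the fractional parts on the two sides of a boundary. Then $[p,q]$ contains the fractional part of an event of some unit $j$ with $0<|i-j|\le K$.

One such $j$ serves at least $2B$ boundaries. List them in order as $[p_k,q_k]$, with fractional parts $f_k\in[p_k,q_k]$ from unit $j$. Since $q_{2k}\le p_{2k+1}<q_{2k+1}\le p_{2k+2}$, we have
$$p_2\le f_2<p_4\le f_4<\cdots\qquad\text{and}\qquad f_2\le q_2<f_4\le q_4<\cdots .$$
All these numbers are positive, so they come from proper events. The first chain is a ladder of length $B$ if $i<j$, and the second is one if $j<i$.

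Among more than $(2K+1)J$ wide units, some $J+1$ are pairwise more than $2K$ apart. Their ladders are successive, contrary to Theorem 1. ∎

**Summaries.** The *letter* of an event is its edge or tick symbol, *flagged* if the event is the first with its timestamp. Thus a block is a word.

The *effect* of a word assigns to each vector $\chi$ of clock classes a set of tuples $(q,q',Y,f)$. A tuple belongs to the set if $\mathcal B$ can read the word from $q$ to $q'$, resetting exactly the clocks in $Y$, with the bit $f$ recording whether it takes an accepting transition. Guards are evaluated as follows.

- A clock $x$ not yet reset in the word has class $\chi(x)$.
- Any other clock has class $\{0\}$ if no flagged letter, including the current one, has followed its last reset. Otherwise it has class $(0,1)$.

Membership of a given tuple is a regular property of the word. Hence there is a computable congruence $\equiv_0$ of finite index whose classes determine the effect, emptiness, the first and last letters, and whether there are zero, one or more flagged letters.

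Define $u\equiv_{r+1}v$ to mean that $u\equiv_r v$, that every factorization $u=u_1u_2$ is matched by some $v=v_1v_2$ with $u_1\equiv_r v_1$ and $u_2\equiv_r v_2$, and that the same holds with $u$ and $v$ exchanged.

By induction, each $\equiv_r$ is a decidable congruence of finite index. Indeed, a class is determined by a set of pairs of classes of the previous rank, and a cut in a concatenation falls in one of its factors. Applying the definition repeatedly gives:

(†) If $u\equiv_r v$ and $u$ is cut into $p\le r+1$ pieces, then $v$ can be cut into $p$ pieces that are respectively $\equiv_{r-p+1}$-equivalent to them.

The *summary* of a calm history consists of the following data, with units indexed relative to the current one:

- the current location;
- for each unit $i$ of the window, its number $n_i$ of blocks and the $\equiv_{N-n_i}$-class of each block, in order;
- the comparisons between blocks of different units of the window at distance at most $K$.

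There are finitely many summaries.

**Lemma 8.** Let $h,h'$ be calm histories with the same summary. Every move at $h$ whose successors are calm is matched by a move at $h'$, a tick by a tick and an action by the same action. For each outcome, the two successors are calm and have the same summary.

*Proof.* A tick splits no block, because the units concerned are already compared with an earlier tick. It forms a new block, which is equal in comparison to the first blocks of those units and smaller than their other blocks. So the new summary is determined.

An action at the time of the last event is matched by an action at the time of the last event. It appends an unflagged letter to the last block, and the congruence property applies.

Now consider an action at a later time, with fractional part $\theta$. Call the blocks of units $m-K,\dots,m-1$ *old*. The *span* of a block is the closed interval between its least and greatest fractional parts. Any two spans of blocks of units $m-K,\dots,m$ are disjoint or are the same single point. The summary determines their order. We choose a fractional part $\theta'$ for $h'$ in three cases.

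1. If $\theta$ lies in no old span, it lies in an open gap between consecutive spans, or between the last span and 1. Choose $\theta'$ in the corresponding gap.
2. If $\{\theta\}$ is an old span, choose the corresponding point.
3. Otherwise $\theta$ lies in the span of a unique old block $P$, in some unit $i$, and $P$ has several timestamps. The move cuts $P$ into the nonempty words among $P_<,P_=,P_>$, according to comparison with $\theta$. Let $p$ be their number. Each begins with a flagged letter, and $P_=$, if present, has exactly one.

   Calmness gives $n_i+p-1\le N$. By (†), the corresponding block $P'$ of $h'$ has a matching factorization at rank $N-(n_i+p-1)$, which is the new rank of unit $i$. Its pieces also begin with flagged letters, and $P'_=$ has one timestamp. Let $\theta'$ be the fractional part of $P'_=$ if this piece is present. Otherwise choose $\theta'$ strictly between $P'_<$ and $P'_>$.

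In each case, the order of the spans places $\theta'$ after the last event of $h'$. The two new events compare in the same way with corresponding old blocks and pieces. Hence both extend the last block of the current unit, or both start a new block. All other comparisons are inherited, and ranks only decrease. So the summaries agree. ∎

**Acceptance.** A *symbolic configuration at unit $j$* is a mode of $\mathcal B$ with a pointer for each clock. The pointer names the final block of units $j-K,\dots,j-1$ that contains the last reset of the clock, or is $\infty$ if there is none. Blocks are named by their relative unit and their position in it. For a history $h$ with current unit $m$, let $\mathrm{Conf}(h)$ be the set of symbolic configurations that $\mathcal B$ can reach just before unit $m-K$.

Fix $\Psi\in\{\Psi^+,\Psi^-\}$. For a calm history $h$, let $\mathrm{val}(h)$ be the supremum, over schedulers starting at $h$, of the probability that the play stays calm and belongs to $\Psi$.

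**Proposition 1.** The number $\mathrm{val}(h)$ is rational and depends only on the summary of $h$ and on $\mathrm{Conf}(h)$. It is computable when $h$ has rational timestamps.

*Proof.* By Lemma 8, the summaries form a finite MDP, in which we send moves that destroy calmness to a losing sink. A summary determines the last letter, and hence the last outcome. Schedulers therefore transfer in both directions and induce the same distribution on sequences of summaries.

The part reachable from $h$ can be computed by keeping one rational representative of each summary. Only the position of the new fractional part among those of the window matters, so finitely many moves need to be tried at each representative.

Suppose a tick is played when the current unit is $m$, and put $j=m-K$. The blocks of units $j-K,\dots,j$ are then final and appear in the summary. Consider a block $P$ of unit $j$ and a clock not yet reset in $P$. Its class is constant on $P$:

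- it is $(0,1)$ if the last reset lies in an earlier block of unit $j$;
- it is determined by $\delta$ and the comparison of the two blocks if the last reset lies in unit $j-\delta$, where $1\le\delta\le K$;
- it is $(K,\infty)$ otherwise.

We can thus compose the effects of the blocks of unit $j$, updating the pointers after each. This gives exactly the triples $(c,f,c')$ such that $\mathcal B$ can cross unit $j$ from symbolic configuration $c$ to $c'$ with acceptance bit $f$. The triples do not depend on where inside a block a reset occurred. So chains of triples correspond to runs of $\mathcal B$.

Consequently, acceptance by either component of $\mathcal B$ is recognized by a finite Büchi automaton that reads the sequence of summaries. Its initial states are the members of $\mathrm{Conf}(h)$ in that component. Since ω-regular languages are closed under Boolean operations, $\Psi$ becomes an ω-regular objective on a finite MDP. The maximal probability of such an objective is rational and computable [6, Chapter 10]. ∎

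**Theorem 3.** Given a ladder-free PTA $\mathcal C$ and a TRA $\mathcal A$, the numbers $p_{\min}(\mathcal C,\mathcal A)$ and $p_{\max}(\mathcal C,\mathcal A)$ are rational and computable.

*Proof.* Here $J=0$. By Lemma 7, every prefix of a play in $\Psi^+$ or $\Psi^-$ is calm. So the suprema in Lemma 6 are the values of the initial history, and Proposition 1 applies. ∎

## 7 The Qualitative PTA-TRA Problem

We keep the notation of Section 6 and now allow $\mathcal C$ to be transient.

**The Main Idea.** Every relevant play is eventually calm. To decide whether a probability is positive, it suffices to know which calm situations can be reached. The probability of reaching them does not matter. Since there are boundedly many wide units, this is a question about structures of bounded clique-width.

We use two standard facts about finite structures with unary and binary relations [9].

- Given $k$ and a monadic second-order (MSO) sentence, it is decidable whether the sentence has a model of clique-width at most $k$.
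- Suppose the elements can be listed so that, at every stage, the listed elements fall into at most $c$ classes according to their relations with the unlisted ones. Then the clique-width is at most $c+1$.

We view a history as a structure on its events. It carries the letters, the order of occurrence, and a relation $\preceq$. We have $e\preceq f$ if the units of $e$ and $f$ are at distance at most $K$ and $\langle e\rangle\le\langle f\rangle$.

**Lemma 9.** For each candidate summary $\Sigma$ and each set $\Gamma$ of symbolic configurations, one can compute an MSO sentence whose finite models are exactly the structures of calm histories $h$ with summary $\Sigma$ and $\mathrm{Conf}(h)=\Gamma$.

*Proof.* Units, and distances up to $2K$ between them, are definable from the ticks. The sentence requires that the letters have the regular form of a history, and that $\preceq$ relates only events of units at distance at most $K$. It requires that $\preceq$ is a total preorder on any $K+1$ consecutive units, with every tick a least element. Within a unit, $\preceq$ must be the preorder prescribed by the flags.

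These conditions are clearly necessary. They are also sufficient: assign fractional parts in order of occurrence, giving ticks the value 0. Each new event has to be placed in a finite preorder that is already realized, which is possible by density.

Blocks and their comparisons are first-order definable, and the classes of $\equiv_r$ are effectively regular. So the summary is definable. A run of $\mathcal B$ is described by assigning a rule to each event. Its guards are evaluated from the last resets, the unit distances and $\preceq$. So $\mathrm{Conf}(h)$ is definable as well. ∎

**Lemma 10.** A history with at most $W$ wide units has clique-width at most $k=2+KN+2N(KW+1)$.

*Proof.* Link units $j$ and $j+1$ whenever some wide unit $i$ satisfies $i\le j<i+K$. This divides the units into *groups* of at most $KW+1$ consecutive units. The $K$ units before any group are narrow, and a wide unit is more than $K$ away from every later group.

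List the groups in temporal order. Within a group, list the events by fractional part, breaking ties by order of occurrence. Consider a stage in a group whose first unit is $g$. We classify the listed events as follows.

- Those before unit $g-K$ form one class.
- Those in units $g-K,\dots,g-1$ are classified by their block. This gives at most $KN$ classes.
- Those in the present group are classified by their unit, by their block if the unit is narrow, and by whether their fractional part equals that of the last listed event. This gives at most $2N(KW+1)$ classes.

In each case the class determines the order of occurrence and the relation $\preceq$ with every unlisted event. ∎

**Theorem 4.** Given a PTA $\mathcal C$ that is not recurrent and a TRA $\mathcal A$, it is decidable whether $p_{\min}(\mathcal C,\mathcal A)=1$ and whether $p_{\max}(\mathcal C,\mathcal A)=0$.

*Proof.* By Lemma 6, it suffices to decide whether $\sup\Pr[\Psi]>0$ for $\Psi\in\{\Psi^+,\Psi^-\}$.

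Every history has positive probability under some scheduler of $\mathcal H$. So the supremum is positive if some calm history has positive value.

Conversely, suppose $\Pr[\Psi]>0$ under some scheduler. By Lemma 7, every play in $\Psi$ is calm from some point on. Only countably many histories follow the scheduler. Hence some calm prefix $h$ of a play in $\Psi$ has $\mathrm{val}(h)>0$. By Lemmas 7 and 10, its clique-width is at most $k$.

For each of the finitely many pairs $(\Sigma,\Gamma)$, decide whether the sentence of Lemma 9 has a model of clique-width at most $k$. If it does, find by enumeration a history with rational timestamps that realizes the pair, and compute its value. By Proposition 1, the supremum is positive exactly when one of these values is positive. ∎

## 8 The Exact Boundaries

We say that a problem is decidable on a class of PTAs if some algorithm answers it correctly whenever the input PTA belongs to the class. Theorems 2–4 give the following at once.

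**Corollary 1.** For specifications with integer constants, the quantitative PTA-TRA problem is decidable on a timing-closed class if and only if all its members are ladder-free. The qualitative problem is decidable on it if and only if none of its members is recurrent.

A PTA has *bounded variability* if there is a bound on the number of distinct timestamps that a viable path has in one unit.

**Corollary 2.** Suppose specifications may use rational constants. Then the quantitative problem is decidable on a timing-closed class if and only if all its members have bounded variability. The constants $0$ and $1/2$ suffice for undecidability.

*Proof.* Multiplying all constants by a common denominator preserves bounded variability, and bounded variability implies ladder-freeness. So Theorem 3 applies.

Suppose $\mathcal C$ has unbounded variability. For each $n$, some run of $\mathcal S$ has $2n$ distinct non-integer timestamps in one unit. Applying an increasing bijection of $[0,1)$ to all fractional parts preserves the classes of all time differences, and so maps runs to runs. A suitable bijection turns these timestamps into an $n$-copy at distance $1/2$. The proofs of items 1 and 2 of Theorem 2 now apply with $d=1/2$. ∎

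## 9 Conclusion

We classified the timing behaviours of PTAs by the decidability of model checking against nondeterministic timed Rabin automata. For integer constants, the quantitative problem is decidable exactly up to ladder-free timing, and the qualitative problem exactly up to transient timing.

The lower bounds concern a PTA with the same timing as the given one. A classification of individual PTAs, with their labels and probabilities fixed, is not addressed here. Neither is the complexity of the decidable cases, for which our abstraction gives no elementary bound.

## 10 Related Works

The closest work is that of Fu, Li and Li [11], which extends the product construction of Sproston [20] to deterministic timed specifications. Their positive result restricts the specification and allows every PTA. Theorem 3 allows every TRA and identifies the largest timing-closed class of PTAs for which this is possible. Theorem 2 extends their undecidability result from the unrestricted timing behaviour to every recurrent one, and Theorem 4 shows that it extends no further.

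Without probabilities, decidability under bounded variability is due to Wilke [21]. Baier, Bertrand, Bouyer and Brihaye [4] determinize strongly non-Zeno TAs, among others. Example 1 shows that determinization cannot give Theorem 3. Ouaknine, Rabinovich and Worrell [16] decide time-bounded inclusion by ordering events by their fractional parts, an idea that Lemma 10 uses within each group. Graph width was applied to timed behaviours by Akshay, Gastin and Krishna [1]. Asarin et al. [3] give a different trichotomy of TAs, by information per time unit. The congruences $\equiv_r$ are an instance of the composition method [18].

In the lower bounds, copying a word with equality guards and guessing a copying error go back to Alur and Dill [2]. Letting an opponent trigger a check is familiar from timed synthesis [10, 15]. Our audit replaces the opponent by chance, which is why the estimate of Lemma 5 is needed. Repeating experiments with summable failure probabilities comes from work on probabilistic Büchi automata [5].

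## Appendix: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the clock regions of $\mathcal C$, refined by its diagonal constraints. The live states form a computable union of regions [14, 19]. A mode of $\mathcal S$ is a location together with the region of the current valuation.

For each mode, consider each time-successor region that can be reached without violating the invariant. Consider each action that is enabled there and has only live outcomes, and add one rule for each outcome. The rule reads the corresponding edge, performs its resets and updates the mode. Its guard specifies the class of every clock. This identifies the successor region among the time successors of the stored one, so no diagonal guards are needed.

The runs of $\mathcal S$ correspond one-to-one to the paths made of safe moves, that is, to the viable paths. A viable path has positive probability under a divergent scheduler. It therefore has a divergent extension all of whose prefixes are viable. ∎

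**Proof of Lemma 2.** Both statements are known for probabilistic finite automata (PFAs) with rational probabilities and one initial state, where the value is the supremum of the acceptance probabilities of words. The gap statement is due to Condon and Lipton [8]; see [17, Section 4] for a full proof. The value-1 statement is due to Gimbert and Oualhadj [12]. It remains to convert a PFA into a coin automaton with the same value.

Let $D$ be a common denominator of the probabilities. Choose $k$ such that $2^k$ exceeds both $D$ and the size of the alphabet. The coin automaton reads its input in chunks of $k$ bits, each of which encodes a letter or a blank. A letter becomes *pending*. If another letter is still pending, the automaton rejects for good.

At the end of each chunk with a pending letter, the $k$ coins of the chunk give an integer $z<2^k$. If $z<D$, the automaton uses $z$ to sample the transition of the PFA, and the letter ceases to be pending. The automaton accepts at a chunk boundary if no letter is pending and the state of the PFA is accepting.

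Conditioned on every letter being processed in time, the simulated state has exactly the distribution given by the PFA. Inserting blanks brings the probability of this condition arbitrarily close to 1. So the two values are equal. ∎
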